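# Computational Threshold for Low-Tubal-Rank Tensor Recovery Under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonconvex and reweighted methods are used in low-tubal-rank tensor recovery in the hope that they tolerate worse measurements than convex relaxation does. This article determines how far any efficient method can go, in the worst case, under conditions of restricted isometry type. Let the target have tubal rank at most $r$, let $l=ar\ge r$ be an integer, and let $\kappa$ be the ratio of the upper restricted eigenvalue of order $l$ to the lower one of order $r+l$. Noiseless measurements determine the target whenever $\kappa$ is finite. We give a reweighted nuclear norm algorithm that converges linearly to the target if $\kappa<1+4a-4a/(2a-1)^2$. If the nuclear norms of the target's Fourier slices are supplied, $\kappa<1+4a$ suffices. Conversely, assume that SAT has no randomized $2^{O(N^\zeta)}$-time algorithm for some $\zeta>0$. Then, for fixed $r,l$ and every $\varepsilon>0$, no polynomial-time algorithm succeeds on all instances with $\kappa\le1+4a+\varepsilon$, even if all singular values are supplied. The hard tensors have slices of constant size and long tubes. Under this assumption, the threshold is exactly $1+4a$ with the side information and $1+4a-O(1/a)$ without it.

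**Index Terms**—Computational complexity, iterative reweighted algorithm, low-tubal-rank tensor recovery, nonconvex optimization, restricted isometry property.

## I. INTRODUCTION

Videos, hyperspectral cubes and traffic records are naturally stored as third-order tensors. The tensor singular value decomposition (t-SVD) [2] describes their redundancy through the tubal rank. In low-tubal-rank tensor recovery (LTRTR), one observes $\mathcal T=\Phi(\mathcal X^0)$ for a linear operator $\Phi$ and would like to solve

$$\min_{\mathcal X}\ \operatorname{rank}_t(\mathcal X),\qquad\text{s.t. }\ \Phi(\mathcal X)=\mathcal T. \tag{1}$$

The usual convex substitute for the rank is the t-product-induced tensor nuclear norm (t-TNN) [3].

Wang *et al.* [1] replaced the t-TNN by a general concave penalty and proposed an iterative reweighted algorithm, IR-t-TNN. Their recovery theorems concern global minimizers, while their convergence theorems concern critical points. The question that motivates both is left open: *how weak a condition on $\Phi$ still allows an efficient algorithm to recover the tensor?*

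We answer this question for restricted isometry conditions, up to the small gaps stated below. The decisive regime has small slices and very long tubes, the shape of the $23\times23\times11520$ traffic tensor in [1]. In that regime the unweighted t-TNN can fail for nearly isometric operators. A suitable reweighting repairs this, and under a standard complexity assumption it leaves almost no room for any other efficient method.

### A. Related Works

*1) Models:* For sparse vectors, Candès, Romberg and Tao [4] controlled the ratio between an upper isometry constant of order $ar$ and a lower one of order $(a+1)r$. Chartrand [5] showed that global $L_p$ minimization succeeds when this ratio is below $a^{2/p-1}$, which is a classical argument for nonconvex models. Cai and Zhang [6] obtained the sharp condition $\delta_{tr}<\sqrt{(t-1)/t}$, $t\ge4/3$, for convex vector and matrix recovery. Its sharpness is a statement about the convex program only.

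*2) Algorithms:* IR-t-TNN extends the reweighted matrix algorithm of [7]. The tensor restricted isometry property (t-RIP) was developed in [8], [9]. The guarantee in [8] for the regularized t-TNN requires $\delta_{tr}<\sqrt{(t-1)/(n_3^2+t-1)}$, which deteriorates with the tube length $n_3$. Projected gradient methods work on general unions of subspaces when the isometry constant is sufficiently small [10]. For sparse optimization, Axiotis and Sviridenko [11] achieved sparsity linear in the restricted condition number and conjectured that this dependence is optimal.

*3) Theories:* Minimizing concave penalties [12] and verifying recovery conditions [13] are NP-hard. Neither fact shows that recovery is hard for an operator that does satisfy such a condition. Recent work treats promise rank problems [14] and decoding under uniqueness promises [15]. Here we need, in addition, a nearly optimal Euclidean condition number.

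The closest precedents for our construction are the reductions of [16], [17]. They produce subspaces that either contain a list of coordinate vectors or contain only vectors that are spread out in a suitable sense. We need a planted list and spreading away from it *in the same instance*. The spreading must hold even for vectors concentrated on very few slices.

### B. Our Contributions

First, we propose a slice-reweighted t-TNN algorithm and prove linear convergence to the true tensor from noiseless data. The required isometry condition does not depend on $n_3$ (Theorem 1).

Second, assuming that SAT has no randomized subexponential algorithms, we prove a worst-case lower bound against all polynomial-time methods (Theorem 2). In terms of the restricted condition number, it matches Theorem 1 exactly when the slice nuclear norms are known, and up to an additive $4a/(2a-1)^2$ otherwise. To our knowledge, no earlier published result proves hardness of LTRTR under any fixed t-RIP constant below one.

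Third, we construct in subexponential time a subspace that hides the unique solution of a circuit and is spread out away from it (Theorem 3). This is the main technical step.

### C. Organization

Section II fixes notation, and Section III formulates the problem. Section IV presents the algorithm, and Section V gives the lower bound. Section VI concludes. The proofs of all theorems are in the appendixes.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations

For $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, let $X_j$, $j\in\mathbb Z/n_3\mathbb Z$, be the frontal slices of its discrete Fourier transform along the third mode. We call them *Fourier slices*. A family of matrices arises from a real tensor exactly when $X_{-j}=\overline{X_j}$.

We write $\mathbb E_j$ for the average over $j$ and set $n=\min\{n_1,n_2\}$. Singular values $\sigma_i(\cdot)$ are listed in nonincreasing order and extended by zeros. The null space of $\Phi$ is $\mathcal N(\Phi)$.

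### B. T-SVD Algebraic Framework

We use the following standard identities [2], [3]:

$$\operatorname{rank}_t(\mathcal X)=\max_j\operatorname{rank}X_j,\qquad \|\mathcal X\|_*=\mathbb E_j\|X_j\|_*,\qquad \langle\mathcal X,\mathcal Y\rangle=\mathbb E_j\operatorname{Re}\operatorname{tr}(X_j^*Y_j).$$

## III. RECOVERY UNDER RESTRICTED ISOMETRY

Fix integers $l\ge r\ge1$, and put

$$s=r+l,\qquad a=\frac lr,\qquad a_0=a-\frac{a}{(2a-1)^2}.$$

*Definition 1 (Restricted Eigenvalues):* Let $\rho_p^+$ and $\rho_p^-$ be the maximum and minimum of $\|\Phi(\mathcal X)\|_F^2$ over tensors with $\|\mathcal X\|_F=1$ and tubal rank at most $p$. Set

$$\kappa=\frac{\rho_l^+}{\rho_s^-},\qquad \delta_s=\frac{\rho_s^+-\rho_s^-}{\rho_s^++\rho_s^-},\qquad \omega(\Phi)=\min\Big\{\frac{\kappa-1}{4},\ \frac{\delta_s^2}{1-\delta_s^2}\Big\}.$$

The restricted condition number $\kappa$ uses the same pair of orders as [4], [5]. The number $\delta_s$ is the t-RIP constant of the optimally rescaled operator. Since $s\ge2r$, model (1) identifies every target of tubal rank at most $r$ whenever $\kappa<\infty$.

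*Definition 2 (Efficient Recovery):* An instance consists of $\Phi$ and $\mathcal T=\Phi(\mathcal X^0)$, where $\operatorname{rank}_t(\mathcal X^0)\le r$. It is specified by rational numbers, using the real and imaginary parts of the Fourier slices as coordinates. A class of instances admits *efficient recovery* if a randomized algorithm approximates these coordinates of $\mathcal X^0$ within $2^{-b}$, with probability at least $2/3$, in time polynomial in $b$ and the input length.

*Assumption 1:* For some $\zeta>0$, satisfiability of formulas of length $N$ has no bounded-error randomized algorithm running in time $2^{O(N^\zeta)}$.

This assumption follows from the randomized exponential time hypothesis.

## IV. PROPOSED ALGORITHM SCHEME

### A. Slice-Reweighted t-TNN Algorithm

IR-t-TNN assigns a weight to each singular value. We assign a single weight to each Fourier slice, according to its distance from rank $r$:

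$$w_j=\sum_{i>r}\sigma_i(X_j). \tag{2}$$

If the numbers $\|X_j^0\|_*$ are known, we can use instead

$$w_j=\big(\|X_j\|_*-\|X_j^0\|_*\big)_+. \tag{3}$$

Each iteration takes one projected subgradient step on the resulting weighted t-TNN.

---

**Algorithm 1** Slice-Reweighted t-TNN

**Input:** $\Phi$, $\mathcal T$, $r$ and a step size $\mu$.

**Initialize:** $\mathcal X$ is the least-norm solution of $\Phi(\mathcal X)=\mathcal T$.

**repeat**

1. Compute the compact SVDs $X_j=P_j\Sigma_jQ_j^*$.
2. Compute the weights by (2) or (3).
3. Form the real tensor $\mathcal G$ with Fourier slices $G_j=w_jP_jQ_j^*$.
4. Update $\mathcal X\leftarrow\mathcal X-\mu\operatorname{Proj}_{\mathcal N(\Phi)}\mathcal G$.

**until** the desired accuracy is reached.

---

### B. Convergence Analysis

*Theorem 1 (Linear Convergence to the Target):* Let $\operatorname{rank}_t(\mathcal X^0)\le r$, $\mathcal T=\Phi(\mathcal X^0)$ and $\omega(\Phi)\le\omega$. Consider either of the following cases.

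1) The weights are (2), $\omega<a_0$, and $c=\dfrac{a_0-\omega}{4(1+\omega)}$.

2) The weights are (3), $\omega<a$, and $c=\dfrac{(\sqrt a-\sqrt\omega)^2}{1+\omega}$.

With $\mu=c/n^2$, the iterates satisfy

$$\|\mathcal X^{(k+1)}-\mathcal X^0\|_F^2\le\Big(1-\frac{c^2}{n^2}\Big)\|\mathcal X^{(k)}-\mathcal X^0\|_F^2 .$$

For fixed $r,l,\omega$, this gives efficient recovery.

*Remark 1:* The reweighting cannot be omitted. Take $n_1=n_2=n\ge2$ and $n_3=n^2$. Define $H_0=I_n$ and $H_j=(2/n)e_1e_1^\top$ for $j\ne0$, and let $\Phi$ project onto $\mathcal H^\perp$. Then $\rho_s^+\le1$ and $\rho_s^-\ge1-(s+4)/n$, so $\kappa\to1$ as $n\to\infty$. The tensor with $X_0^0=0$ and $X_j^0=-H_j$ for $j\ne0$ has tubal rank one. Nevertheless, the feasible tensor $\mathcal X^0+\mathcal H$ has a smaller t-TNN.

## V. COMPUTATIONAL LIMITS

*Theorem 2 (Hardness of Recovery):* Suppose that Assumption 1 holds. Fix $l\ge r\ge1$ and $\varepsilon>0$. There is a constant $n$ such that neither of the following classes of $n\times n\times n_3$ instances admits efficient recovery:

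1) instances with $\kappa\le1+4a+\varepsilon$;

2) instances with $\delta_s\le\dfrac{1+\sqrt{l/s}}{3-\sqrt{l/s}}+\varepsilon$.

This remains true under the promise that every Fourier slice of the target is a diagonal orthogonal projection of rank $r$.

The last promise fixes all singular values of the target. Theorems 1 and 2 therefore give the following.

*Corollary 1 (Computational Threshold):* Under Assumption 1, fix $r,l$ and let $\kappa_\star$ be the supremum of the bounds on $\kappa$ that permit efficient recovery. If the slice nuclear norms are supplied, then

$$\kappa_\star=1+4a.$$

Without them, for $a>1$,

$$1+4a-\frac{4a}{(2a-1)^2}\ \le\ \kappa_\star\ \le\ 1+4a.$$

**TABLE I.** Thresholds from Theorems 1 and 2, rounded conservatively.

| Quantity | Efficient below | Efficient below, norms known | Hard above (Assumption 1) |
|---|---|---|---|
| $\kappa$, $a=1$ | – | 5 | 5 |
| $\kappa$, $a=2$ | 8.11 | 9 | 9 |
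| $\kappa$, $a=3$ | 12.52 | 13 | 13 |
| $\kappa$, $a=7$ | 28.83 | 29 | 29 |
| $\delta_{2r}$ | – | 0.707 | 0.745 |
| $\delta_{3r}$ | 0.800 | 0.816 | 0.832 |
| $\delta_{4r}$ | 0.861 | 0.866 | 0.875 |

*Remark 2:* Under Assumption 1, no choice of penalty, weights or initialization can give the framework of [1] a uniform polynomial-time guarantee beyond $\kappa=1+4a$. The obstruction is purely computational, because model (1) succeeds for every finite $\kappa$.

Theorem 2 rests on the following unconditional result.

*Theorem 3 (A Subspace Hiding a Unique Solution):* For every $\eta>0$ and integer $k\ge2$, there are an integer $m$ and a deterministic algorithm with the following properties. Given a Boolean circuit of size $N$, the algorithm outputs, in time $2^{O(N^{5/k})}$, an integer $B$ and a rational basis of a subspace $L\subset(\mathbb R^m)^B$. If the circuit has exactly one satisfying input, there are labels $\lambda_1^*,\dots,\lambda_B^*\in[m]$ such that:

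1) $(e_{\lambda_b^*})_{b\le B}\in L$;

2) every $h\in L$ satisfies

$$\sum_{b}\ \max_{\lambda\ne\lambda_b^*}h_b(\lambda)^2\le\eta^2\sum_b\|h_b\|_2^2; \tag{4}$$

3) the satisfying input can be computed from the labels within the same time bound.

*Remark 3:* The proof borrows several ideas. Linearity testing, multilinearity testing and tensor encodings of quadratic equations come from [18]–[20]. The use of expanding families of subspaces is related to [21], [22]. Passing to a vector-valued inequality in order to take products follows the approach of [23]. Everything needed is proved in Appendix B.

## VI. CONCLUSION

Under Assumption 1, we located the restricted condition number at which worst-case noiseless LTRTR ceases to be efficiently solvable. The location is exact when the slice nuclear norms are known and is determined within $O(1/a)$ otherwise. A simple reweighted t-TNN algorithm attains the positive side.

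Two gaps remain: the $O(1/a)$ term, and the interval for $\delta_s$ in Table I. The lower bound uses designed operators and long tubes. It makes no claim about random sampling, matrices or ordinary sparse vectors. It would also be interesting to replace Assumption 1 by $\mathrm{NP}\ne\mathrm{RP}$.

## APPENDIX A
## PROOF OF THEOREM 1

Let $\mathcal X$ be feasible and put $\mathcal H=\mathcal X-\mathcal X^0\in\mathcal N(\Phi)$.

### A. Decomposition of the Error

We apply the sparse decomposition of [6] with a separate level in each slice. Write $\sigma_i=\sigma_i(H_j)$. If $\operatorname{rank}H_j\le s$, set $\theta_j=0$, $V_j=H_j$ and $U_j=0$. Otherwise, let $\theta_j>0$ solve

$$\sum_{i>r}\min\{\sigma_i,\theta_j\}=l\theta_j. \tag{5}$$

Let $V_j$ consist of the singular components with $i\le r$ or $\sigma_i>\theta_j$, and let their number be $r+k_j$. For the remaining indices, the numbers $\sigma_i/\theta_j$ lie in $[0,1]$ and sum to the integer $l-k_j$. They are therefore the inclusion probabilities of a random set of size $l-k_j$. Let $U_j$ consist of the selected singular components, each given singular value $\theta_j$.

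Make conjugate choices in conjugate slices, and use real SVDs in real slices. We obtain a real tensor $\mathcal V$ and a random real tensor $\mathcal U$ with

$$\mathbb E\,\mathcal U=\mathcal H-\mathcal V,\qquad \langle\mathcal U,\mathcal V\rangle=0,\qquad \|U_j\|_F^2\le l\theta_j^2.$$

The norm of $\mathcal U$ is not random. Its tubal rank is at most $l$, and every linear combination of $\mathcal U$ and $\mathcal V$ has tubal rank at most $s$.

*Lemma 1:* We have $\|\mathcal V\|_F^2\le\omega\|\mathcal U\|_F^2$ and $\|\mathcal H\|_F^2\le(1+\omega)\|\mathcal U\|_F^2$.

*Proof:* Since $\mathbb E\,\Phi(\mathcal V+\mathcal U)=0$,

$$\mathbb E\|\Phi(2\mathcal V+\mathcal U)\|_F^2=\mathbb E\|\Phi(\mathcal U)\|_F^2.$$

Hence $4\|\mathcal V\|_F^2+\|\mathcal U\|_F^2\le\kappa\|\mathcal U\|_F^2$.

Next, rescale $\Phi$ optimally and take $\delta\in(\delta_s,1)$. For the same reason,

$$\mathbb E\|\Phi((1+\delta)\mathcal V+\delta\mathcal U)\|_F^2=\mathbb E\|\Phi((1-\delta)\mathcal V-\delta\mathcal U)\|_F^2.$$

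Apply the lower isometry bound on the left and the upper bound on the right. This gives $(1-\delta^2)\|\mathcal V\|_F^2\le\delta^2\|\mathcal U\|_F^2$. Letting $\delta\downarrow\delta_s$ completes the first claim. The second follows from orthogonality and Jensen's inequality. ∎

### B. The Update Points Toward the Target

Put $\Delta_j=\|X_j\|_*-\|X_j^0\|_*$ and $\beta_j=\sum_{i>r}\sigma_i(X_j)$. We use the inequalities of Mirsky, Ky Fan and Weyl [24]. The first two give

$$\|X_j\|_*\ge\sum_i|\sigma_i(X_j^0)-\sigma_i(H_j)|,\qquad \|X_j^0\|_*\le\sum_{i\le r}\big(\sigma_i(X_j)+\sigma_i(H_j)\big).$$

The third gives $\sigma_i(X_j)\ge\sigma_{i+r}(H_j)$. Together with (5), these yield

$$\Delta_j\ge\max\{l\theta_j,\beta_j\}-\sqrt r\,\|V_j\|_F,\qquad \beta_j\ge(l-r)\theta_j. \tag{6}$$

Since $P_jQ_j^*$ is a subgradient of the nuclear norm at $X_j$, we have $\langle\mathcal G,\mathcal H\rangle\ge\mathbb E_jw_j\Delta_j$. We claim that

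$$\mathbb E_jw_j\Delta_j\ge c\|\mathcal H\|_F^2. \tag{7}$$

*Weights (2).* Let $\gamma=2a/(2a-1)\in(1,2]$. By (6) and $2xy\le x^2+y^2$,

$$\frac{2\gamma}{r}\beta_j\Delta_j\ge\frac{2\gamma\beta_j\max\{l\theta_j,\beta_j\}-\gamma^2\beta_j^2}{r}-\|V_j\|_F^2.$$

The numerator is at least $\big(1-(2a-1)^{-2}\big)l^2\theta_j^2$, by the following two cases.

- If $\beta_j\ge l\theta_j$, it equals $(1-(\gamma-1)^2)\beta_j^2$.
- Otherwise it equals $l^2\theta_j^2-(l\theta_j-\gamma\beta_j)^2$. Here $(1-1/a)l\theta_j\le\beta_j\le l\theta_j$, so $|l\theta_j-\gamma\beta_j|\le l\theta_j/(2a-1)$.

Averaging over $j$ gives

$$\frac{2\gamma}{r}\,\mathbb E_jw_j\Delta_j\ge a_0\|\mathcal U\|_F^2-\|\mathcal V\|_F^2.$$

Lemma 1 and $2\gamma/r\le4$ imply (7).

*Weights (3).* Now $w_j\Delta_j=w_j^2$. By (6),

$$\sqrt l\,\|U_j\|_F\le l\theta_j\le w_j+\sqrt r\,\|V_j\|_F.$$

The triangle inequality and Lemma 1 give $(\mathbb E_jw_j^2)^{1/2}\ge(\sqrt l-\sqrt{r\omega})\|\mathcal U\|_F$. Again (7) follows.

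For both weights, $w_j\le\|H_j\|_*$, so $\|\mathcal G\|_F\le n\|\mathcal H\|_F$. Since $\mathcal H\in\mathcal N(\Phi)$,

$$\|\mathcal H-\mu\operatorname{Proj}_{\mathcal N(\Phi)}\mathcal G\|_F^2\le(1-2\mu c+\mu^2n^2)\|\mathcal H\|_F^2.$$

This proves the contraction.

The argument uses only that $P_jQ_j^*$ has spectral norm at most one and inner product $\|X_j\|_*$ with $X_j$. Small errors in these relations or in the weights add a proportionally small error to each step. Polynomially many bits of precision therefore suffice. ∎

## APPENDIX B
## PROOF OF THEOREM 3

Notation in this appendix is local. Let $\mathbb F$ be the field with $q$ elements, where $q$ is a large power of two depending only on $\eta$. Let $\chi(\alpha)=(-1)^{\operatorname{Tr}\alpha}$. The construction applies to every circuit. In the analysis we assume that the satisfying input is unique.

### A. Encoding the Circuit

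We first express the circuit as a system

$$\sum_{i,j}C_{hij}x_ix_j=b_h,\qquad h,i,j\in[d]^k,\quad d=O(N^{1/k}),$$

with a unique solution $x^*$ over $\mathbb F$. Introduce a variable $x_o$ with the equation $x_o^2=1$, indexed so that $C_{ooo}=1$. In characteristic two this forces $x_o=1$. Impose $x_i^2+x_ix_o=0$ on each wire, $x_gx_o+x_ix_j=1$ on each NAND gate, and $x_gx_o=1$ on the output. Pad with variables forced to zero and with trivial equations.

Let $W=(\mathbb F^d)^{\otimes5}$ and $V=W^{\otimes k}$. Call $w_1\otimes\cdots\otimes w_k\in V$, with $w_j\in W$, *pure*. Regrouping the factors identifies $V$ with $E^{\otimes5}$, where $E=(\mathbb F^d)^{\otimes k}$. Thus $C\otimes x^*\otimes x^*$ defines a linear functional $F^*$ on $V$.

Let each of $y_1,\dots,y_5\in E$ be a tensor product of $k$ vectors of $\mathbb F^d$. The following four points are pure:

$$z_1=y_1\otimes\cdots\otimes y_5,\qquad z_2=e_o^{\otimes4}\otimes y_4,\qquad z_3=e_o^{\otimes4}\otimes y_5,$$

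$$z_4=y_1\otimes\sum_{i,j\in[d]^k}e_i\otimes e_j\otimes e_i\otimes e_j.$$

The functional $F=F^*$ satisfies

$$F(z_1)=C(y_1,y_2,y_3)F(z_2)F(z_3),\qquad F(z_4)=\langle b,y_1\rangle. \tag{8}$$

Conversely, suppose that a linear $F$ always satisfies (8). The first identity gives $F=C\otimes x\otimes x$ with $x=F(e_o^{\otimes4}\otimes\cdot)$. The second says that $x$ solves the system. Hence $F=F^*$.

Each identity is multilinear in the vectors of $\mathbb F^d$ that it involves. Consequently, a linear $F\ne F^*$ violates (8) with probability at least $2^{-5k}$ when the $5k$ vectors are independent and uniform.

### B. Blocks and Tests

Put $p=2^{k+2}$. For $u_1,\dots,u_k\in W^{pk}$, with components $u_j^{i,h}\in W$ ($i\le p$, $h\le k$), define

$$\Lambda(u_1,\dots,u_k)=\sum_{i=1}^p\ \sum_{\sigma\in\mathfrak S_k}u_{\sigma(1)}^{i,1}\otimes\cdots\otimes u_{\sigma(k)}^{i,k}.$$

This map is multilinear and, in characteristic two, alternating. It is therefore invariant under the action of $\mathrm{SL}_k(\mathbb F)$ on its $k$ arguments. Its image $Z$ has size $2^{O(d^5)}$. Taking $u_j^{i,h}=0$ for $h\ne j$ shows that $Z$ contains every sum of $p$ pure points.

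A *block* is a linear map $S:\mathbb F^p\to V$ with image in $Z$, together with a set of *admissible labels* in $\mathbb F^p$. We describe $S$ by its generators, padded with zeros, and identify labels with linear functionals on $\mathbb F^p$. A function $F:Z\to\mathbb F$ *passes* $S$ if $F\circ S$ is linear and admissible. The *true label* is $\lambda_S^*=F^*\circ S$.

Let $\nu_0$ be the equal mixture of three distributions on blocks. All labels are admissible except as specified in T2.

- **T1.** Choose a uniform $j\in[k]$. The generators are two pure points with uniform factors, which share every factor except the $j$th.
- **T2.** Sample $z_1,\dots,z_4$ as above. Write each of them, say $\bigotimes_jw_j$, as the sum of the $2^k$ points $\bigotimes_j(v_j+\epsilon_jw_j)$, $\epsilon\in\{0,1\}^k$, using fresh uniform $v_j\in W$. These $p$ points are the generators. A label is admissible if its four corresponding sums satisfy (8).
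- **T3.** Choose $u_1,\dots,u_k$ uniformly. Expand $\Lambda(u_1,\dots,u_k)$ by splitting off one component of one argument at a time, until each argument has a single component. Choose one of these $(pk)^k-1$ splits uniformly. Its two resulting terms are the generators.

Each span lies in $Z$, and the true label is always admissible.

*Lemma 2:* If $F$ passes a $\nu_0$-random block with probability at least $1-\xi$, then $F(\Lambda(u))=F^*(\Lambda(u))$ for all but an $O_k(\xi)$ fraction of the tuples $u$.

*Proof:* We may assume that $\xi$ is small in terms of $k$. For $w,v\in W^k$, put

$$G(w)=F(w_1\otimes\cdots\otimes w_k),\qquad D(w;v)=\sum_{\epsilon\in\{0,1\}^k}G(v_1+\epsilon_1w_1,\dots,v_k+\epsilon_kw_k).$$

Fix $w$, and display only the $j$th argument, the others being uniform. For independent uniform $v_j,v_j'$, test T1 gives

$$G(v_j+w_j)+G(v_j')=G(v_j+v_j'+w_j)=G(v_j)+G(v_j'+w_j)$$

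except with probability $O_k(\xi)$. Resampling one $v_j$ therefore changes $D(w;v)$ with probability $O_k(\xi)$, and so does resampling all of them. Hence, for *every* $w$, some value $P(w)$ equals $D(w;v)$ with probability $1-O_k(\xi)$.

For fixed $\alpha,w_j,w_j'$, test T1 also gives

$$D(\alpha w_j+w_j';\alpha v_j+v_j')=\alpha D(w_j;v_j)+D(w_j';v_j')$$

except with probability $O_k(\xi)$. Thus $P$ is exactly multilinear and defines a linear functional on $V$. By T2, it satisfies (8) with probability $1-O_k(\xi)$, so $P=F^*$.

For uniform $w$, split $w_j=(v_j+w_j)+v_j$ in one argument after another. By T1, $G(w)=D(w;v)$ except with probability $O_k(\xi)$. So $F=F^*$ on a random pure point, except with probability $O_k(\xi)$.

Finally, each terminal term in T3 is either zero or a pure point with independent uniform factors. A union bound over the splits and the terminal terms proves the lemma. ∎

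### C. Making the Blocks Expand

Choose $S\sim\nu_0$, a uniform point of its image, and a fixed preimage $(u_1,\dots,u_k)$ of that point under $\Lambda$. For $0\le j\le k$, let $\mu_j$ be the law of $\Lambda(u)$ after the first $j$ arguments are resampled uniformly. Each $\mu_j$ is invariant under nonzero scalars.

For $1\le j\le k$, define $\nu_j$ as follows. Resample the first $j-1$ arguments, draw a fresh uniform $u'$, and take the generators

$$\Lambda(\dots,u_j,\dots),\qquad\Lambda(\dots,u',\dots),$$

where $u'$ occupies position $j$. Define $\nu_{k+1}$ in the same way as $\nu_k$, but with $u_k$ also resampled. All labels of these blocks are admissible.

Let

$$\nu=\sum_{j=0}^{k+1}\pi_j\nu_j,\qquad \pi_j\propto q^{2j},\qquad \sum_j\pi_j=1.$$

Then $\pi_{k+1}\ge1-q^{-2}$. Let $\mu$ be the law of $S\beta$ for $S\sim\nu$ and uniform $\beta\in\mathbb F^p$. For a function $g$ on $Z$, define

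$$\widehat g(S,\lambda)=\mathbb E_\beta\,g(S\beta)\chi(\lambda\cdot\beta),\qquad (Ag)(S)=\widehat g(S,0).$$

*Lemma 3:* There is an absolute constant $C_0$ such that every real $g$ satisfies

$$\|Ag-\mathbb E_\mu g\|_{L^2(\nu)}^2\le\frac{C_0}{q}\|g\|_{L^2(\mu)}^2. \tag{9}$$

*Proof:* We have $\mathbb E_\nu Ag=\mathbb E_\mu g$ and $\mu\ge\mu_k/4$. After subtracting a constant, it suffices to prove $\|Ag\|^2=O(1/q)\|g\|^2$ when $\mathbb E_{\mu_k}g=0$.

In a block from $\nu_j$, $j\ge1$, a point has two relevant coefficients $(\beta_1,\beta_2)$. If $\beta_2\ne0$, its law is $\mu_{\min\{j,k\}}$. If $\beta_2=0\ne\beta_1$, its law is $\mu_{j-1}$. The latter points give

$$\mu\ge(q-1)\sum_{j=0}^k\pi_j\mu_j. \tag{10}$$

Write $A=A'+A''$, where $A'$ is the contribution of $\beta_2=0$ on these blocks and $A'=0$ on test blocks. Cauchy–Schwarz gives $\|A'g\|^2\le\|g\|^2/q$. By Jensen's inequality and (10), the levels $0,\dots,k$ contribute at most $\|g\|^2/(q-1)$ to $\|A''g\|^2$.

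For level $k+1$, we first show that, for uniform $u$,

$$\big\|\mathbb E[g(\Lambda(u))\mid u_1,\dots,u_{k-1}]\big\|_2^2\le q^{-1}\|g\|_{L^2(\mu_k)}^2. \tag{11}$$

The conditional expectation retains the Fourier frequencies $(\xi_1,\dots,\xi_k)$ with $\xi_k=0$. The coefficients of $g\circ\Lambda$ vanish at zero and are constant on $\mathrm{SL}_k(\mathbb F)$-orbits. In a uniform element of a nonzero orbit, the last vector is $\sum_ic_i\xi_i$ with $c$ uniform in $\mathbb F^k\setminus\{0\}$. It vanishes with probability at most $(q^{k-1}-1)/(q^k-1)\le1/q$. Parseval's identity proves (11).

Now expand $(A''g)^2$ using two independent coefficient pairs with nonzero second coordinates. If the pairs are linearly independent, the two last arguments of $\Lambda$ are independent and uniform, so (11) applies. The pairs are dependent with probability $1/q$, and Cauchy–Schwarz applies in that case. This level therefore contributes at most $(2/q)\|g\|_{L^2(\mu_k)}^2$. ∎

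Take $q\ge2C_0$. Applying (9) to $g-\mathbb E_\mu g$ and using Parseval's identity gives

$$\|g-\mathbb E_\mu g\|_{L^2(\mu)}^2\le2\,\mathbb E_S\sum_{\lambda\ne0}\widehat g(S,\lambda)^2. \tag{12}$$

### D. A Vector-Valued Inequality

*Lemma 4:* There is $\theta=\theta(q,k)\in(0,1)$ such that every function $g$ from $Z$ to a real normed space satisfies

$$\mathbb E_S\max_{\lambda\text{ admissible}}(1+\theta)^{\mathbf 1[\lambda\ne\lambda_S^*]}\|\widehat g(S,\lambda)\|^2\le\Big(1+\frac\theta q\Big)\mathbb E_S\sum_\lambda\|\widehat g(S,\lambda)\|^2. \tag{13}$$

*Proof:* Normalize the expectation on the right to one. We may assume that the left side exceeds one. Let $\lambda_S$ attain the maximum, and put

$$M_S=\|\widehat g(S,\lambda_S)\|,\qquad e_S=\sum_{\lambda\ne\lambda_S}\|\widehat g(S,\lambda)\|.$$

Then $1-\theta\le\mathbb EM_S^2\le1$ and $\mathbb Ee_S^2\le q^p\theta$. Below, $o(1)$ refers to $\theta\to0$ for fixed $q,k$. It is uniform in the circuit, the normed space and $g$.

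Fourier inversion at $0$ and at $\beta$ gives

$$\big|\|g(0)\|-M_S\big|\le e_S,\qquad \|g(S\beta)-\chi(\lambda_S\cdot\beta)g(0)\|\le2e_S.$$

In particular, $\|g(0)\|=1+o(1)$ and $\mathbb E(M_S-1)^2=o(1)$.

Define $F(z)$ to be the element $\phi\in\mathbb F$, if there is one, such that

$$\|g(\alpha z)-\chi(\alpha\phi)g(0)\|<\|g(0)\|\quad\text{for all }\alpha\in\mathbb F.$$

Otherwise put $F(z)=0$. There is at most one such $\phi$, because two distinct characters take opposite signs somewhere.

Whenever $2e_S<\|g(0)\|$, we have $F\circ S=\lambda_S$. This has probability $1-o(1)$ under $\nu$, and hence under $\nu_0$. By Lemma 2, $F$ agrees with $F^*$ on both generators of a $\nu_{k+1}$-random block with probability $1-o(1)$. Therefore

$$\Pr_{S\sim\nu}[\lambda_S\ne\lambda_S^*]\le q^{-2}+o(1).$$

The left side of (13) equals

$$\mathbb EM_S^2+\theta\,\mathbb E\big[M_S^2\mathbf 1[\lambda_S\ne\lambda_S^*]\big]\le1+\theta\big(q^{-2}+o(1)\big).$$

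This is at most $1+\theta/q$ for sufficiently small $\theta$. ∎

### E. The Symmetric Power

Let $t$ be a large multiple of $q$, and put $K=2t/q$. For $f:Z^t\to\mathbb R$, let $\widehat f(\mathbf S,\boldsymbol\lambda)$ be its block transform in all $t$ coordinates, where $\mathbf S\sim\nu^t$. Parseval's identity reads

$$\mathbb E_{\mathbf S}\sum_{\boldsymbol\lambda}\widehat f(\mathbf S,\boldsymbol\lambda)^2=\|f\|_{L^2(\mu^t)}^2.$$

Sampling a block uses $O(d^5)$ field elements and a bounded number of further rational choices. Thus $\nu^t$ is the uniform distribution on a computable list, with repetitions, of $B=2^{O(d^5)}$ tuples.

Set $m=q^{pt}$. Let $L$ consist of the arrays $(\widehat f(\mathbf S,\cdot))_{\mathbf S}$ for which

- $f$ is symmetric in its $t$ arguments, and
- $\widehat f(\mathbf S,\boldsymbol\lambda)=0$ whenever some $\lambda_j$ is inadmissible for $S_j$.

Enumeration and rational linear algebra produce a basis in time $2^{O(d^5)}$.

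The function $f^*(\mathbf z)=\prod_j\chi(F^*(z_j))$ has a single nonzero coefficient on each $\mathbf S$. This coefficient equals one and sits at the true label, which proves assertion 1). The true labels reveal $F^*$ on $Z$, and $x_i^*=F^*(e_o^{\otimes4}\otimes e_i)$. This proves assertion 3).

For assertion 2), take $f$ as in the definition of $L$, with $\|f\|_2=1$. Replace $f$ by $ff^*$ and translate the admissible sets accordingly. Symmetry is preserved, and every true label becomes zero. Let $|\boldsymbol\lambda|$ count the nonzero $\lambda_j$.

*Labels with many false coordinates.* Apply Lemma 4 in coordinates $1,\dots,t$ in turn. At step $j$, fix the other blocks and the labels $\lambda_1,\dots,\lambda_{j-1}$. Use as the norm the maximum over admissible $\lambda_{j+1},\dots,\lambda_t$, with a weight $\sqrt{1+\theta}$ for each nonzero label. Each step turns one maximum into a sum. Hence

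$$\mathbb E\max_{\boldsymbol\lambda}(1+\theta)^{|\boldsymbol\lambda|}\widehat f(\mathbf S,\boldsymbol\lambda)^2\le(1+\theta/q)^t.$$

Since $\log(1+\theta)\ge2\theta/3$, we obtain

$$\mathbb E\max_{|\boldsymbol\lambda|>K}\widehat f(\mathbf S,\boldsymbol\lambda)^2\le e^{-\theta t/(3q)}. \tag{14}$$

*Labels with few false coordinates.* Let $E_j$ average the $j$th argument under $\mu$, and put $D_j=I-E_j$. Let $\tau(u)=1/(u+1)$ for integers $0\le u<K$, and $\tau(u)=0$ otherwise. For a function $g$ of all arguments except the $j$th, define the seminorm

$$|g|_j^2=\sum_{\boldsymbol\lambda_{-j}}\tau(|\boldsymbol\lambda_{-j}|)\,\widehat g(\mathbf S_{-j},\boldsymbol\lambda_{-j})^2.$$

Put

$$\phi_j(z)=\big|(D_jf)|_{z_j=z}\big|_j,\qquad v_j=\|\phi_j\|_{L^2(\mu)},\qquad R_j=\big|(A\phi_j)(S_j)-\mathbb E_\mu\phi_j\big|.$$

The function $\phi_j$ does not depend on $S_j$.

Suppose that $\boldsymbol\lambda$ has support $J$ with $1\le|J|\le K$. For $j\in J$, replacing $f$ by $D_jf$ does not change the coefficient at $\boldsymbol\lambda$. Therefore

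$$|\widehat f(\mathbf S,\boldsymbol\lambda)|\le\sqrt{|J|}\,(A\phi_j)(S_j)\le\sqrt{|J|}\,(v_j+R_j).$$

Square this inequality and average it over $j\in J$. With $\bar v=t^{-1}\sum_jv_j$, we get

$$\max_{1\le|\boldsymbol\lambda|\le K}\widehat f(\mathbf S,\boldsymbol\lambda)^2\le3K\bar v^2+3\sum_j(v_j-\bar v)^2+3\sum_jR_j^2. \tag{15}$$

Applying (12) in coordinate $j$ and summing over $j$ gives

$$\sum_j\mathbb Ev_j^2\le2\,\mathbb E\sum_{\boldsymbol\lambda}|\boldsymbol\lambda|\,\tau(|\boldsymbol\lambda|-1)\widehat f(\mathbf S,\boldsymbol\lambda)^2\le2.$$

Consequently $K\,\mathbb E\bar v^2\le4/q$. By (9), also $\sum_j\mathbb ER_j^2\le2C_0/q$.

It remains to bound the middle term of (15). For $i\ne j$, define $v_{ji}$ in the same way as $v_j$, with $E_if$ in place of $f$. This number depends on neither $S_i$ nor $S_j$. The symmetry of $f$ gives $v_{ji}=v_{ij}$. By the triangle inequality,

$$(v_j-v_{ji})^2\le\mathbb E_{z\sim\mu}\big|(D_iD_jf)|_{z_j=z}\big|_j^2.$$

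Bound the weight $\tau(|\boldsymbol\lambda_{-j}|)$ by the weight obtained by also omitting $\lambda_i$. Then use Parseval's identity in coordinate $i$, followed by (12) in both coordinates $i$ and $j$. Summing over ordered pairs yields

$$\sum_{i\ne j}\mathbb E(v_j-v_{ji})^2\le4\,\mathbb E\sum_{\boldsymbol\lambda}|\boldsymbol\lambda|(|\boldsymbol\lambda|-1)\,\tau(|\boldsymbol\lambda|-2)\widehat f(\mathbf S,\boldsymbol\lambda)^2\le4(K+1).$$

Since $v_{ji}=v_{ij}$,

$$\mathbb E\sum_j(v_j-\bar v)^2=\frac1{2t}\sum_{i\ne j}\mathbb E(v_i-v_j)^2\le\frac{8(K+1)}t\le\frac{24}q.$$

Combining these bounds with (14) and (15),

$$\mathbb E\max_{\boldsymbol\lambda\ne0}\widehat f(\mathbf S,\boldsymbol\lambda)^2\le\frac{84+6C_0}{q}+e^{-\theta t/(3q)}.$$

Choose $q$ so that the first term is at most $\eta^2/2$. Take $\theta$ from Lemma 4, and then choose $t$ so that the second term is at most $\eta^2/2$. None of these choices depends on $N$. This proves (4). ∎

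## APPENDIX C
## PROOF OF THEOREM 2

### A. A Matrix Inequality

*Lemma 5:* Let $0<c\le1/2$ with $c<r/s$, and put $\beta=c(1-c)/(r-sc)$. If $P$ is an orthogonal projection of rank $r$ and $X$ is a complex square matrix of rank at most $s$, then

$$\frac{|\operatorname{tr}PX|^2}{r}\le(1-c)\|X\|_F^2+\beta|\operatorname{tr}X|^2.$$

*Proof:* The singular values of $P-cI$ are $1-c$, with multiplicity $r$, and $c\le1-c$. Von Neumann's trace inequality gives

$$|\operatorname{tr}PX|\le\sqrt{r(1-c)^2+lc^2}\,\|X\|_F+c|\operatorname{tr}X|.$$

Apply Cauchy–Schwarz, using

$$\frac{r(1-c)^2+lc^2}{1-c}+\frac{c^2}{\beta}=r.\qquad∎$$

### B. The Measurement Operator

Apply Theorem 3, with $\eta\sqrt s\le1$, to a circuit with a unique satisfying input. Set $n=rm$ and $n_3=2B$. Partition the frequencies into the conjugate pairs $\{j,-j\}$ and the pair $\{0,B\}$. Assign one pair to each $b\in[B]$, and write $b(j)$ for the index assigned to $j$.

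For $h\in L$, let $\iota(h)$ be the real tensor with Fourier slices $I_r\otimes\operatorname{Diag}(h_{b(j)})$. Let $\Pi$ be the orthogonal projection onto $\iota(L)$. Take $c,\beta$ as in Lemma 5 and a rational $\gamma\ge\sqrt\beta$. Define

$$\Phi(\mathcal X)=\big(\mathcal X-\Pi\mathcal X,\ \gamma\operatorname{tr}\mathcal X\big),$$

where $\operatorname{tr}\mathcal X$ is the tube with Fourier coefficients $\operatorname{tr}X_j$. This operator is rational in Fourier coordinates, and

$$\|\Phi(\mathcal X)\|_F^2=\|\mathcal X\|_F^2-\|\Pi\mathcal X\|_F^2+\gamma^2\,\mathbb E_j|\operatorname{tr}X_j|^2. \tag{16}$$

The target is $\mathcal X^0=\iota((e_{\lambda_b^*})_b)$. Its slices $X_j^0$ are diagonal projections of rank $r$. The first component of $\Phi(\mathcal X^0)$ is zero, and every Fourier coefficient of the second is $\gamma r$. The observation can thus be written down without knowing the labels.

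### C. Its Restricted Eigenvalues

A matrix of rank at most $p$ satisfies $|\operatorname{tr}X|^2\le p\|X\|_F^2$. By (16),

$$\rho_p^+\le1+\gamma^2p. \tag{17}$$

Now let $\|\mathcal X\|_F=1$ and $\operatorname{rank}_t(\mathcal X)\le s$. Take $h\in L$ with $\|\iota(h)\|_F=1$, so that the average of $\|h_b\|_2^2$ is $1/r$. Separate the true coordinate of each $h_b$ from the others. Using (4), Cauchy–Schwarz and $\|X_j\|_*\le\sqrt s\,\|X_j\|_F$, we obtain

$$\langle\mathcal X,\iota(h)\rangle\le\Big(\frac1r\,\mathbb E_j|\operatorname{tr}X_j^0X_j|^2\Big)^{1/2}+\eta\sqrt s.$$

The first term on the right is at most one. Taking the supremum over $h$ and squaring gives

$$\|\Pi\mathcal X\|_F^2\le\frac1r\,\mathbb E_j|\operatorname{tr}X_j^0X_j|^2+3\eta\sqrt s.$$

Lemma 5 and (16) now imply

$$\rho_s^-\ge c-3\eta\sqrt s. \tag{18}$$

We choose $c$ separately for the two assertions. Both choices satisfy the hypotheses of Lemma 5 because $l\ge r$.

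1) Take $c=1/(1+2a)$. Then $\beta l=2a/(1+2a)$, so $(1+\beta l)/c=1+4a$.

2) Take $c=1-\sqrt{l/s}$. Then $\beta=1/s$, so

$$\frac{1+\beta s-c}{1+\beta s+c}=\frac{1+\sqrt{l/s}}{3-\sqrt{l/s}}.$$

By (17) and (18), the required bound on $\kappa$ or $\delta_s$ holds once $\eta$ and $\gamma-\sqrt\beta$ are small enough in terms of $r,l,\varepsilon$.

### D. The Reduction

We use the theorem of Valiant and Vazirani [25]. In randomized polynomial time, it adds constraints to a formula of length $N$. If the formula is satisfiable, the resulting circuit has exactly one satisfying input with probability $\Omega(1/N)$. The circuit has size $O(N^{C_1})$ for an absolute constant $C_1$.

Take $\zeta$ from Assumption 1 and fix $k\ge\max\{2,5C_1/\zeta\}$. The slice size $n=rm$ is now a constant, and the instance above is constructed in time $2^{O(N^\zeta)}$.

Suppose that efficient recovery were possible for either class. Run the recovery algorithm, stopped at its time bound, with accuracy $1/4$. Round the Fourier slices, read off the labels, compute the candidate input by Theorem 3, and accept only if it satisfies the original formula.

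An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability $\Omega(1/N)$. Repeating the procedure $O(N)$ times decides satisfiability in randomized time $2^{O(N^\zeta)}$, contradicting Assumption 1. ∎
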